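# Optimally Stable Sign Features for Antisymmetric Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The antisymmetric ansatz of Dym, Lu and Mizrachi rests on one function of $n$ points on a line: the smallest gap, multiplied by the sign of the sorting permutation. This function is everywhere as large as antisymmetry and its Lipschitz constant allow. We ask how closely $m$ antisymmetric features can match this property for points in $\mathbb R^d$. We show that the optimal condition number is of order $\sqrt{\min\{d,\log n\}}$, for all $n$ and $d$, and that it is attained with $O(nd)$ features. For $2\le d\le\log_2 n$ this number of features is also necessary, and in mean square the sharp tradeoff for every $m$ is $\sqrt d+d\sqrt{n/m}$. In particular, in three dimensions the sign can be encoded with stability independent of $n$, and this takes $\Theta(n)$ features. The lower bounds come from the kinetic energy forced by the Pauli principle. The upper bound uses a local Johnson–Lindenstrauss theorem with no logarithmic loss, which we prove by a percolation argument.

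## 1. Introduction

The wave function of $n$ identical fermions is antisymmetric: for $x=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ and $\sigma\in S_n$,

$$\Psi(\sigma x)=(-1)^\sigma\Psi(x),\qquad \sigma x=(x_{\sigma(1)},\dots,x_{\sigma(n)}).$$

It therefore vanishes on the set $\Omega$ of configurations in which two points coincide. Several universal neural ansatzes enforce this symmetry through a fixed antisymmetric map $F:\mathbb R^{d\times n}\to\mathbb R^m$ which vanishes only on $\Omega$. Such maps were built from Vandermonde determinants in [CL23], and with $m=nd+1$ in [Y+24]. Fu [Fu26] calls them *signature encoders*, and uses the fact that $m=2$ suffices in the plane. These works address expressive power and give no stability estimates.

Stability was taken up by Dym, Lu and Mizrachi [DLM25], who construct bi-Lipschitz invariants of the alternating group $A_n$. For $d=1$ they append to the sorted vector the single feature

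$$Q(x)=\Big(\prod_{i<j}\operatorname{sign}(x_j-x_i)\Big)\min_{i<j}|x_i-x_j|,$$

and obtain a distortion independent of $n$. An analogous result holds for all finite reflection groups [B+25]. For $d>1$ transpositions are no longer reflections, and [DLM25] use $\bar Q_A(x)=(Q(x^Ta_j))_{j\le m}$, where $a_j$ are the rows of a matrix $A$. Their distortion bounds are then of order $n^2$, and require at least $n^2$ directions.

### 1.1. Goals

We look for the correct replacement for $Q$ when $d>1$. Our first goal is to find the **best possible stability** of an encoder. Our second goal is to find the **number of features** which this stability requires.

### 1.2. Main Contributions

We measure stability by a condition number $\kappa(F)\ge1$, with $\kappa(Q)=1$, which controls the distortion of the associated $A_n$-invariant embedding. Throughout, $n\ge2$ and

$$k=\min\{d,\lfloor\log_2n\rfloor\}.$$

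The letters $c,C$ denote positive absolute constants.

Our first result is an encoder with $\kappa\le C\sqrt k$ and $m\le Cnd$ (Theorem 7). In comparison, $\kappa(\bar Q_A)\ge cn^{2-2/d}$ for every choice of $A$ (Proposition 4).

Our second result is that for $d\ge2$ every encoder satisfies

$$\kappa(F)\ge c\Big(\sqrt k+k\sqrt{n/m}\Big)$$

(Theorem 10). Thus $\sqrt k$ is the optimal order, and when $n\ge2^d$ it cannot be reached with $o(nd)$ features. In that range, a mean-square form of this bound is sharp for every $m\ge1$ (Corollary 11).

Finally, we show that the best planar encoder with two features has $\kappa$ of order $n$ (Proposition 12).

## 2. Stable Encoding of the Sign

In this section we define the condition number and construct the optimal encoder.

### 2.1. Encoders and $A_n$-invariant Embeddings

All norms are Euclidean. We write

$$\mathrm d_\pm(x,y)=\min_{\sigma\in S_n}\|x-\sigma y\|,\qquad \mathrm d_+(x,y)=\min_{\sigma\in A_n}\|x-\sigma y\|,$$

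$$\eta(x)=\min_{i<j}\|x_i-x_j\|,\qquad \rho(x)=\operatorname{dist}(x,\Omega)=\eta(x)/\sqrt2 .$$

The distortion of an embedding is the ratio of its upper and lower Lipschitz constants. An antisymmetric map vanishes on $\Omega$, so $\|F(x)\|\le\operatorname{Lip}(F)\rho(x)$. We measure how far this is from an equality.

**Definition 1.** The *condition number* of an antisymmetric Lipschitz map $F:\mathbb R^{d\times n}\to\mathbb R^m$ is

$$\kappa(F)=\frac{\operatorname{Lip}(F)}{\inf_{x\notin\Omega}\|F(x)\|/\rho(x)},$$

with value $\infty$ if the denominator vanishes.

The function $Q/\sqrt2$ is a signed distance to $\Omega$, so $\kappa(Q)=1$. The next proposition relates $\kappa$ to distortion. Its second part is a variant of the quotient–orbit embeddings of [B+25].

**Proposition 2.**

1. *Let $\xi$ be $A_n$-invariant, with distortion $D$ with respect to $\mathrm d_+$, and let $\tau$ be a transposition. Then the antisymmetric part $F(x)=\frac12(\xi(x)-\xi(\tau x))$ has $\kappa(F)\le D$.*
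2. *Let $\beta$ be $S_n$-invariant, with distortion $D$ with respect to $\mathrm d_\pm$, and let $\kappa(F)<\infty$. After rescaling $F$, the map $(\beta,F)$ has distortion at most $\sqrt{10}\,\kappa(F)D$ with respect to $\mathrm d_+$.*

*Proof.* (1) Let $c_1\le c_2$ be the Lipschitz bounds of $\xi$. Then $F$ is antisymmetric and $c_2$-Lipschitz. An odd permutation moves at least two points, so $\mathrm d_+(x,\tau x)\ge\sqrt2\eta(x)=2\rho(x)$. Hence $\|F\|\ge c_1\rho$.

(2) Normalize so that $\beta$ has bounds $1,D$ and $\operatorname{Lip}(F)=1$. Write $\kappa=\kappa(F)$ and $\xi=(\beta,F)$. The upper Lipschitz constant of $\xi$ is at most $\sqrt2D$.

Let $t=\mathrm d_\pm(x,y)=\|x-\sigma y\|$. If $\sigma$ is even, then $\mathrm d_+(x,y)=t\le\|\xi(x)-\xi(y)\|$. If $\sigma$ is odd, then

$$\|F(x)-F(y)\|=\|F(x)+F(\sigma y)\|\ge 2\rho(x)/\kappa-t .$$

Exchanging the closest pair of $x$ gives

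$$\mathrm d_+(x,y)\le t+2\rho(x)\le(1+\kappa)t+\kappa\|F(x)-F(y)\|\le\sqrt5\,\kappa\,\|\xi(x)-\xi(y)\|.\qquad\square$$

We next show that applying $Q$ to projections cannot give a well-conditioned encoder. We use the following estimate here and in Section 3.

**Lemma 3.** *If $x$ consists of $b\ge2$ independent standard Gaussian points in $\mathbb R^p$, then $\eta(x)\ge\frac14\sqrt p\,b^{-2/p}$ with probability at least $3/4$.*

*Proof.* The density of $x_1-x_2$ is at most $(4\pi)^{-p/2}$, and the unit ball has volume at most $(2\pi e/p)^{p/2}$. Hence $\mathbb P(\|x_1-x_2\|\le t)\le(2t/\sqrt p)^p$. Take a union bound over fewer than $b^2/2$ pairs. $\square$

**Proposition 4.** *For all $m$ and all $A\in\mathbb R^{m\times d}$, we have $\kappa(\bar Q_A)\ge cn^{2-2/d}$.*

*Proof.* Take $x_1=x_2$ and the other points generic, and move $x_1$ by $tu$. For small $t>0$ the norm of $\bar Q_A$ becomes $t\|Au\|$. Thus $\operatorname{Lip}(\bar Q_A)\ge\|A\|_{\rm op}\ge\|A\|_F/\sqrt d$.

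For a standard Gaussian $g\in\mathbb R^n$ we have $\mathbb E\,Q(g)^2\le Cn^{-4}$. To see this, condition on which entries lie in $[-1,1]$, and let $s$ be their number. These entries are the images of independent uniform points of $[0,1]$ under a fixed Lipschitz map. For $s\ge 2$, the smallest gap of $s$ uniform points exceeds $t$ with probability $(1-(s-1)t)_+^s\le e^{-s(s-1)t}$. This handles the event $s\ge\max\{2,n/2\}$. Its complement has probability at most $Ce^{-cn}$, and there we use $|Q(g)|\le|g_1-g_2|$ and Cauchy–Schwarz.

For a Gaussian cloud it follows that $\mathbb E\|\bar Q_A(x)\|^2\le C\|A\|_F^2n^{-4}$. By Markov's inequality and Lemma 3, some $x$ satisfies both $\|\bar Q_A(x)\|\le C\|A\|_Fn^{-2}$ and $\rho(x)\ge c\sqrt d\,n^{-2/d}$. $\square$

### 2.2. Construction at a Single Scale

We first allow infinitely many features, and consider only

$$Y=\{x:\eta(x)\ge1\}.$$

We use the Slater determinant of orbitals centered at the points. Set $r=1/(10\sqrt k)$.

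**Lemma 5.** *There is an antisymmetric map $\Phi$ into a real Hilbert space such that, for all $x,y\in Y$:*

1. $|\langle\Phi(x),\Phi(y)\rangle|\le2\exp(-\mathrm d_\pm(x,y)^2/r^2)$;
2. $\big|\|\Phi(x)\|^2-1\big|\le10^{-3}$;
3. $\|\Phi(x)-\Phi(y)\|^2\le10^{-3}$ *whenever* $\|x-y\|\le r/100$.

*Proof.* **The orbitals.** If $k<d$, let $K_0\equiv1$. If $k=d$, let $K_0(z)=\int\psi(w)\psi(w-z)\,dw$, where $\psi$ is the $L^2$-normalization of

$$\prod_{l=1}^d\cos(2\pi\sqrt d\,w_l)\,\mathbf 1\{|w_l|\le1/(4\sqrt d)\}.$$

The partial derivatives of $\psi$ are orthogonal in $L^2$ and have squared norm $4\pi^2d$. In both cases, therefore, $K_0$ is positive definite, takes values in $[0,1]$, and satisfies $1-K_0(z)\le2\pi^2k\|z\|^2$. Put

$$K_1(z)=e^{-\|z\|^2/r^2}K_0(z),\qquad K(z)=e^{-\|z\|^2/r^2}K_1(z).$$

Then $1-K(z)\le3\|z\|^2/r^2$, and

$$K(z)\le K_1(z)\le n^{-18}\qquad\text{if }\|z\|\ge1/2. \tag{1}$$

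Indeed, if $k=d$ then $K_0(z)=0$ for such $z$. Otherwise $k\ge\frac12\log_2n$, and $e^{-25k}\le n^{-18}$.

The kernel $K$ is positive definite, so $K(u-v)=\langle\phi(u),\phi(v)\rangle$ for some Hilbert-valued $\phi$ on $\mathbb R^d$. Define $\Phi(x)=\phi(x_1)\wedge\dots\wedge\phi(x_n)$. Then

$$\langle\Phi(x),\Phi(y)\rangle=\sum_{\sigma\in S_n}(-1)^\sigma\prod_iK(x_i-y_{\sigma(i)}). \tag{2}$$

**The estimates.** For each $i$, at most one $y_j$ is at distance less than $1/2$ from $x_i$. By (1),

$$\prod_i\sum_jK_1(x_i-y_j)\le(1+n^{-17})^n\le1+2^{-15}.$$

Each product in (2) equals $e^{-\|x-\sigma y\|^2/r^2}\prod_iK_1(x_i-y_{\sigma(i)})$, and the first claim follows.

Now let $\|x-y\|\le r/100$. Then (1) applies to $x_i-y_j$ for all $i\ne j$. The terms of (2) with $\sigma\ne\mathrm{id}$ thus have total absolute value at most $(1+n^{-17})^n-1\le2^{-15}$. The identity term lies in $[1-3\cdot10^{-4},1]$. Taking $y=x$ gives the second claim, and

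$$\|\Phi(x)-\Phi(y)\|^2\le6\cdot10^{-4}+4\cdot2^{-15}<10^{-3}.\qquad\square$$

### 2.3. Reduction to $O(nd)$ Features

A single random projection [JL84] does not give the dimension we want. The set $Y$ is unbounded, and even if each point is confined to its own unit ball, a union bound over a net costs $nd\log n$ dimensions. The single-scale reductions of [GK11, BRS11] use padded partitions to remove the dependence on the size of the set, but their target dimension exceeds the intrinsic dimension by at least a logarithmic factor.

We instead draw an infinite sequence of projections, and let each point use one which works near it. The following theorem says that neighboring points can always use equal or consecutive projections. Two blocks of coordinates will then suffice to hold them all.

**Theorem 6 (Local dimension reduction).** *For $B\ge2$ and $0<\varepsilon<1$ there is a constant $C(B,\varepsilon)$ with the following property. Let $N\ge1$, and let $(Z,\Delta)$ be a metric space in which every ball of radius $t\ge1$ has at most $(Bt)^N$ points. For each $z\in Z$, let $V_z$ be a set of at most $B^N$ vectors in a fixed real Hilbert space, and assume*

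$$|\langle v,v'\rangle|\le Be^{-\Delta(z,z')}\qquad\text{for all }v\in V_z,\ v'\in V_{z'}. \tag{3}$$

*If $m\ge C(B,\varepsilon)N$, there are linear maps $G_j:\operatorname{span}\bigcup_zV_z\to\mathbb R^m$, $j\in\mathbb Z$, and a function $\lambda:Z\to\mathbb Z$, such that*

1. $|\lambda(z)-\lambda(z')|\le1$ *whenever* $\Delta(z,z')\le1$;
2. $\big|\|G_{\lambda(z)}v\|^2-\|v\|^2\big|\le\varepsilon$ *for all $z\in Z$ and $v\in V_z$.*

The proof is in Appendix A. As in [GK11], we work on a net, extend by Kirszbraun's theorem, and combine scales by Assouad's interleaving [As83]. Kirszbraun's theorem states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

**Theorem 7.** *For all $n\ge2$ and $d\ge1$ there is an antisymmetric map $F:\mathbb R^{d\times n}\to\mathbb R^m$ with $m\le Cnd$ and $\kappa(F)\le C\sqrt k$.*

*Proof.* **The net.** Let $\delta=r/2400$. Choose a maximal $\delta$-separated set $Z$ in $(Y/S_n,\mathrm d_\pm)$, and let $\mathcal N\subset Y$ be its preimage. Distinct points of one orbit in $Y$ are at least $\sqrt2$ apart. So $\mathcal N$ is $\delta$-separated, and every point of $Y$ is within $\delta$ of $\mathcal N$. By volume comparison, a ball of radius $tr$ contains at most $(1+4800t)^{nd}$ points of $\mathcal N$.

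Give $Z$ the metric $\Delta=\mathrm d_\pm/r$. For $z\in Z$ choose a representative $u$. Let $V_z$ consist of all vectors $\Phi(y)$ and $\Phi(y)-\Phi(y')$ with $y,y'\in\mathcal N$ within distance $r$ of $u$. Changing the representative only changes the signs of these vectors. By Lemma 5, inner products between $V_z$ and $V_{z'}$ have absolute value at most $8\exp(-(\Delta(z,z')-2)_+^2)$.

Theorem 6 therefore applies with $N=nd$, $\varepsilon=10^{-3}$ and an absolute $B$. It gives maps $G_j$ into $\mathbb R^{m_0}$, with $m_0\le Cnd$, and a function $\lambda$, which we view as a symmetric function on $\mathcal N$. If $y,y'\in\mathcal N$ are within $r$ of a point $u\in\mathcal N$ with $\lambda(u)=j$, then

$$\tfrac12\le\|G_j\Phi(y)\|\le2,\qquad \|G_j\Phi(y)-G_j\Phi(y')\|\le0.05\ \text{ if }\|y-y'\|\le r/100. \tag{4}$$

**Gluing.** Let $w_j(x)=\big(1-\frac4r\operatorname{dist}(x,\lambda^{-1}(j))\big)_+$, with $w_j=0$ if the level set is empty. Define the antisymmetric map

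$$H(x)=\Big(\sum_{j\text{ even}}w_j(x)G_j\Phi(x),\ \sum_{j\text{ odd}}w_j(x)G_j\Phi(x)\Big),\qquad x\in\mathcal N .$$

Let $x,y\in\mathcal N$ satisfy $\|x-y\|\le r/100$, allowing $x=y$. If $w_j(x)+w_j(y)>0$, then a point with $\lambda=j$ lies within $r/2$ of both $x$ and $y$. So (4) applies to $j$, and any two such indices differ by at most one. Each block of $H$ thus involves at most one index. Since $w_{\lambda(x)}(x)=1$ and $|w_j(x)-w_j(y)|\le0.04$, we get

$$\tfrac12\le\|H(x)\|\le3,\qquad\|H(x)-H(y)\|\le\sqrt2\,(2\cdot0.04+0.05)<\tfrac14 .$$

Distinct net points are at least $\delta$ apart. For pairs at distance more than $r/100=24\delta$ we use $\|H(x)-H(y)\|\le6$. In all cases, $H$ is $1/(4\delta)$-Lipschitz on $\mathcal N$.

**Extension.** Extend $H$ to $\mathbb R^{d\times n}$ by Kirszbraun's theorem, compose with the projection onto the ball of radius $3$, and replace the result by $\frac1{n!}\sum_\sigma(-1)^\sigma H(\sigma x)$. These operations preserve the values on $\mathcal N$ and the Lipschitz bound. We obtain an antisymmetric map with

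$$\operatorname{Lip}(H)\le\frac1{4\delta}=6000\sqrt k,\qquad\|H\|\le3,\qquad\|H\|\ge\tfrac14\ \text{ on }Y.$$

**All scales.** Let $\chi$ vanish outside $(1,4)$, equal $1$ at $2$, and be linear on $[1,2]$ and $[2,4]$. For $j\in\mathbb Z$ set

$$F_j(x)=2^j\chi(2^{-j}\eta(x))\,H(2^{-j}x),\qquad F=\Big(\sum_{j\text{ even}}F_j,\ \sum_{j\text{ odd}}F_j\Big).$$

The map $F$ is antisymmetric and has $4m_0$ coordinates. Each $F_j$ is $C\sqrt k$-Lipschitz, and at each point at most one $F_j$ of each parity is nonzero. Hence $\operatorname{Lip}(F)\le C\sqrt k$.

For $x\notin\Omega$, choose $j$ with $2^{-j}\eta(x)\in[3/2,3)$. Then $2^{-j}x\in Y$ and $\chi(2^{-j}\eta(x))\ge1/2$, so $\|F(x)\|\ge2^j/8\ge\eta(x)/24$. $\square$

*Remark.* By Proposition 2, every bi-Lipschitz $S_n$-invariant embedding becomes a bi-Lipschitz $A_n$-invariant embedding after appending $O(nd)$ coordinates. The distortion grows by a factor $O(\sqrt k)$, which is bounded for fixed $d$.

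## 3. Lower Bounds

Our main lower bounds hold even if $F$ is only required to be large on average. For a probability measure $\nu$ on $\mathbb R^{d\times n}\setminus\Omega$, define

$$\kappa_\nu(F)=\operatorname{Lip}(F)\Big(\int\frac{\|F\|^2}{\rho^2}\,d\nu\Big)^{-1/2}.$$

Then $1\le\kappa_\nu(F)\le\kappa(F)$.

Antisymmetry forces a large kinetic energy $\int\|DF\|_F^2\,d\nu$. On the other hand, a Lipschitz map from a $p$-dimensional manifold to $\mathbb R^m$ satisfies

$$\|DF\|_F^2\le\min\{m,p\}\operatorname{Lip}(F)^2 \tag{5}$$

almost everywhere. We apply this to two families of configurations.

### 3.1. Rotating Pairs

**Proposition 8.** *For $d\ge2$ there is a measure $\nu$ such that every antisymmetric Lipschitz map into $\mathbb R^m$ has*

$$\kappa_\nu(F)^2\ge\frac{\lfloor n/2\rfloor(d-1)}m .$$

*Proof.* Let $q=\lfloor n/2\rfloor$. Place the $i$th pair of points at $c_i\pm u_i/\sqrt2$, where $u_1,\dots,u_q$ are independent and uniform on $S^{d-1}$. The centers $c_i$, and the remaining point if $n$ is odd, are fixed and far apart. Then $\rho=1$, and $u\mapsto x$ is an isometric embedding.

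The map $F$ is odd in each $u_i$, so it has mean zero in that variable. The Poincaré inequality on the sphere gives $\int\|D_{u_i}F\|_F^2\,d\nu\ge(d-1)\int\|F\|^2d\nu$. Sum over $i$ and apply (5). $\square$

### 3.2. Dense Clusters

Proposition 8 gives nothing when $m$ is large. To obtain a bound which survives as $m\to\infty$, we replace pairs by clusters of $2^k$ points in $\mathbb R^k$. The exclusion principle then forces kinetic energy in a constant fraction of the directions of motion. This is the mechanism behind the Lieb–Thirring inequality [LT75], although we need only a direct count of states.

**Lemma 9.** *Let $k\ge2048$ and $b=2^k$. There is an absolutely continuous probability measure $\nu_0$ on $\mathbb R^{k\times b}$, with compact support in $\{\eta\ge\sqrt k/32\}$, such that every antisymmetric Lipschitz function $f$ satisfies*

$$\int\|\nabla f\|^2d\nu_0\ge\frac{bk}{32}\int f^2d\nu_0 .$$

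*Proof.* **The Gaussian inequality.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{k\times b}$. Expand $g\in H^1(\gamma)$ in normalized Hermite polynomials, indexed by $\alpha=(\alpha_1,\dots,\alpha_b)$ with $\alpha_i\in\mathbb N_0^k$. Then

$$\int\|\nabla g\|^2d\gamma=\sum_\alpha\big(|\alpha_1|+\dots+|\alpha_b|\big)\,\hat g(\alpha)^2 .$$

If $g$ is antisymmetric, then $\hat g(\alpha)=0$ unless the $\alpha_i$ are distinct. The number of elements of $\mathbb N_0^k$ of degree at most $k/8$ is at most

$$\sum_{a\in\mathbb N_0^k}9^{k/8-|a|}=9^{k/8}(9/8)^k\le1.5^k\le b/2 .$$

So at least half of the $\alpha_i$ have degree greater than $k/8$, and

$$\int\|\nabla g\|^2d\gamma\ge\frac{bk}{16}\int g^2d\gamma. \tag{6}$$

**Separating the points.** We use the ground state transform. Let $U=\{\eta>\sqrt k/32,\ \|x\|<R\}$. Recall that $\eta$ is $\sqrt2$-Lipschitz, and note that $\sqrt k/32\ge\sqrt2$. Lemma 3 gives $\gamma(\eta\ge\sqrt k/16)\ge3/4$. Hence, for large $R$, the symmetric function $\min\{1,\operatorname{dist}(\cdot,U^c)\}$ equals $1$ on a set of measure at least $1/2$. Its Rayleigh quotient with respect to $\gamma$ is at most $2$.

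Let $J$ minimize this quotient among symmetric functions in $H^1_0(U)$, normalized by $\int J^2d\gamma=1$. A minimizer exists because $U$ is bounded. Denote the minimum by $E\le2$, and set $d\nu_0=J^2d\gamma$.

For antisymmetric Lipschitz $f$, the function $f^2J\in H^1_0(U)$ is symmetric, so it is a valid test function in the Euler–Lagrange equation for $J$. Therefore

$$\begin{aligned}\int\|\nabla(fJ)\|^2d\gamma&=\int\|\nabla f\|^2J^2d\gamma+\int\nabla J\cdot\nabla(f^2J)\,d\gamma\\&=\int\|\nabla f\|^2d\nu_0+E\int f^2d\nu_0 .\end{aligned}$$

Apply (6) to $g=fJ$, and use $bk/16-2\ge bk/32$. $\square$

**Theorem 10.** *For all $n,d\ge2$ there is a measure $\nu$ such that, for every $m$, every antisymmetric Lipschitz map into $\mathbb R^m$ satisfies*

$$\kappa(F)\ge\kappa_\nu(F)\ge c\Big(\sqrt k+k\sqrt{n/m}\Big).$$

*Proof.* For $k<2048$ this follows from Proposition 8 and $\kappa_\nu\ge1$.

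Otherwise let $b=2^k\le n$ and $q=\lfloor n/b\rfloor$, so that $qb\ge n/2$. Draw $q$ independent clusters from $\nu_0$, and place them far apart inside $\mathbb R^k\subseteq\mathbb R^d$ by fixed translations. Fix the remaining points far from the clusters and from each other. The resulting measure $\nu$ has $\rho^2\ge k/2048$ on its support.

View $F$ as a function of the $qbk\le nk$ free coordinates. Apply Lemma 9 to each component of $F$ and each cluster, and sum. By (5),

$$\frac{nk}{64}\int\|F\|^2d\nu\le\int\|DF\|_F^2\,d\nu\le\min\{m,nk\}\operatorname{Lip}(F)^2 .$$

Hence $\kappa_\nu(F)^2\ge2^{-17}\max\{k,\ nk^2/m\}$. $\square$

We now combine the upper and lower bounds. The symbol $\asymp$ means equality up to absolute constant factors.

**Corollary 11.**

1. *For all $n\ge2$ and $d\ge1$, the infimum of $\kappa(F)$ over all $m$ and $F$ is $\asymp\sqrt{\min\{d,\log n\}}$.*
2. *Let $2\le d\le\log_2n$. If $\kappa(F)\le T\sqrt d$, then $m\ge c\,nd/T^2$.*
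3. *Let $2\le d\le\log_2n$. For every $m\ge1$,*

$$\sup_\nu\ \inf_{F:\,\mathbb R^{d\times n}\to\mathbb R^m}\kappa_\nu(F)\asymp\sqrt d+d\sqrt{n/m}.$$

*Proof.* Theorems 7 and 10, with $\kappa\ge1$ when $d=1$, give everything except the upper bound in (3).

Let $F$ be the encoder of Theorem 7, with $M\le Cnd$ coordinates. If $m\ge M$, pad it with zeros. Otherwise, given $\nu$, keep the $m$ coordinates $f$ with the largest values of $\int f^2/\rho^2\,d\nu$. This does not increase the Lipschitz constant, and it retains at least a fraction $m/M$ of the integral. The resulting map has $\kappa_\nu\le C\sqrt d\sqrt{M/m}$. $\square$

### 3.3. Two Features in the Plane

For very small $m$, the worst case can be much worse than the mean square.

**Proposition 12.** *For $d=m=2$, the infimum of $\kappa(F)$ is $\asymp n$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and suppose that $|F|\ge\rho$. Then $F^2$ is a nonvanishing function on the space of unordered configurations of distinct points. Its winding number is a homomorphism from the braid group to $\mathbb Z$. Along a standard generator $F$ changes sign, so the winding number of $F^2$ is odd. The generators are conjugate, so they all have the same winding number.

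The loop $t\mapsto e^{it}x$, $0\le t\le2\pi$, is the full twist, a product of $n(n-1)$ generators. Along it, $F$ therefore winds at least $n(n-1)/2$ times around the origin. Comparing lengths gives

$$\pi n(n-1)\rho(x)\le2\pi\|x\|\operatorname{Lip}(F).$$

Choose $n$ distinct points of $\{0,\dots,\lceil\sqrt n\rceil-1\}^2$. Then $\rho(x)\ge1/\sqrt2$ and $\|x\|\le\sqrt2\,n$, so $\operatorname{Lip}(F)\ge(n-1)/4$.

Conversely, take $F=\rho\,e^{i\theta}$ with $\theta=\sum_{j<l}\arg(x_j-x_l)$, and $F=0$ on $\Omega$. By an area comparison, the $s$th nearest neighbor of any point is at distance at least $c\eta\sqrt s$. Hence

$$\|\nabla_{x_j}\theta\|\le\sum_{l\ne j}|x_j-x_l|^{-1}\le C\sqrt n/\eta ,$$

and $F$ is locally $Cn$-Lipschitz outside $\Omega$. Since $F$ is continuous and generic segments avoid $\Omega$, it is $Cn$-Lipschitz. $\square$

## 4. Conclusions

On the line, one feature encodes the sign with perfect stability. In every fixed dimension $d\ge2$, stability independent of $n$ is still possible, and it takes $\Theta(n)$ features. When $d$ grows, a loss of order $\sqrt{\min\{d,\log n\}}$ is unavoidable, however many features are used.

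Three questions remain open. Theorem 7 is an existence result with large constants, and we do not give an efficient algorithm for evaluating its encoder. For $d\gg\log n$, Proposition 8 and Theorem 7 place the number of features needed for optimal stability between $c\,nd/\log n$ and $Cnd$. Finally, for $2<m\ll nd$ we have not determined the worst-case condition number.

## Appendix A: Proof of the Local Dimension Reduction Theorem

We obtain $\lambda$ by the path construction of Lipschitz percolation [D+10]. The sites in that work are independent, whereas ours are correlated. We handle the correlations with binary trees of well-separated witnesses, as in [RS13, Ra15].

The space $Z$ is countable, so the span of the sets $V_z$ has a finite or countable orthonormal algebraic basis. In this basis, let the $G_j$ be independent matrices with $m$ rows and independent $N(0,1/m)$ entries.

A *site* is a pair $(z,j)\in Z\times\mathbb Z$, and $j$ is its *height*. We give the sites the metric $\max\{\Delta(z,z'),|j-j'|\}$. A ball of radius $t\ge1$ contains at most $(3Bt)^{2N}$ sites. Call $(z,j)$ *closed* if $\big|\|G_jv\|^2-\|v\|^2\big|>\varepsilon$ for some $v\in V_z$.

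A *path* is a finite sequence of sites whose steps are of two types:

- from $(z,j)$ to $(z,j+1)$, provided that $(z,j)$ is closed;
- from $(z,j)$ to $(z',j-1)$, provided that $\Delta(z,z')\le1$.

Every step has length one. Define

$$\lambda(z)=\sup\{j:\ \text{some path leads from height }0\text{ to }(z,j)\}\ \ge0 .$$

Suppose that $\lambda$ is finite everywhere. The first type of step shows that $(z,\lambda(z))$ is not closed. The second shows that $\lambda(z')\ge\lambda(z)-1$ when $\Delta(z,z')\le1$. These are the two conclusions of Theorem 6, so it suffices to prove that $\lambda$ is almost surely finite.

Set $R_0=1$ and $R_i=2^{i+7}R_{i-1}$, so that $\log R_i=O(i^2)$. A site is *$0$-bad* if it is closed. For $i\ge1$, a site is *$i$-bad* if the ball of radius $R_i$ around it contains two $(i-1)$-bad sites at distance at least $10R_{i-1}$ from each other.

**Lemma 13.** *If $m\ge C(B,\varepsilon)N$, each site is $i$-bad with probability at most $e^{-N2^i}$.*

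*Proof.* An $i$-bad site is the root of a binary tree of sites with $2^i$ closed leaves. The leaves have level $0$. The two children of a level-$l$ node lie within $R_l$ of it, and at least $10R_{l-1}$ from each other. At each leaf $(z_s,j_s)$ there are a vector $v_s\in V_{z_s}$ and a sign $\epsilon_s$ such that, summing over the leaves,

$$W:=\sum_s\epsilon_s\big(\|G_{j_s}v_s\|^2-\|v_s\|^2\big)>\varepsilon2^i .$$

For a given root, the number of choices of a tree obeying these distance constraints, together with vectors and signs, is at most

$$(2B^N)^{2^i}\prod_{l=1}^i(3BR_l)^{4N2^{i-l}}\le\exp(C_BN2^i), \tag{7}$$

where $C_B$ depends only on $B$. Here we used $\sum_l2^{-l}\log R_l<\infty$.

Fix one such choice. The leaves below a level-$l$ node are within $2R_l$ of it. Hence two leaves whose lowest common ancestor has level $l$ are at least $6R_{l-1}$ apart. Let

$$\Gamma_{ss'}=\mathbf 1\{j_s=j_{s'}\}\,\langle v_s,v_{s'}\rangle .$$

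By (3), the absolute row sums of $\Gamma$ are at most

$$B\Big(1+\sum_{l\ge1}2^{l-1}e^{-6R_{l-1}}\Big)\le2B .$$

Thus $\|\Gamma\|_{\rm op}\le2B$.

For each of the $m$ output coordinates $t$, the vector $\big(\sqrt m\,(G_{j_s}v_s)_t\big)_s$ is centered Gaussian with covariance $\Gamma$, and these vectors are independent. Diagonalizing $\Gamma^{1/2}\operatorname{diag}(\epsilon_s)\Gamma^{1/2}$ shows that $mW$ is distributed as a sum of $m2^i$ independent variables $\mu(\zeta^2-1)$, with $\zeta$ standard normal and $|\mu|\le2B$.

We have $\mathbb Ee^{u(\zeta^2-1)}\le e^{2u^2}$ for $|u|\le1/4$. Chernoff's bound with $u=\varepsilon/(16B^2)$ gives

$$\mathbb P(W>\varepsilon2^i)\le\exp\big(m2^i(8B^2u^2-u\varepsilon)\big)=\exp\Big(-\frac{m2^i\varepsilon^2}{32B^2}\Big).$$

A union bound using (7) completes the proof. $\square$

For a path $P$, let $\operatorname{drop}(P)$ be its initial height minus its final height, and let $\operatorname{disp}(P)$ be the distance between its endpoints.

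**Lemma 14.** *If $i\ge1$ and a path $P$ contains no $i$-bad site, then*

$$\operatorname{drop}(P)\ge\tfrac12\operatorname{disp}(P)-26R_{i-1}.$$

*Proof.* Put $\theta_0=1$ and $b_0=0$. For $i\ge1$ put $b_i=26R_{i-1}$ and $\theta_i=\theta_{i-1}-2b_i/R_i$. Then $b_i\le R_i$ and $\theta_i\ge1-52/128>1/2$. We prove by induction that a path with no $i$-bad site satisfies

$$\operatorname{drop}(P)\ge\theta_i\operatorname{disp}(P)-b_i .$$

For $i=0$ all steps go down, and the claim holds.

For $i\ge1$, cut $P$ into consecutive pieces, continuing each piece for as long as it stays within $R_i$ of its own starting site. Every piece except the last has displacement greater than $R_i-1\ge R_i/2$.

Let $P'$ be a piece. Its starting site is not $i$-bad, so its $(i-1)$-bad sites are within $10R_{i-1}$ of each other. If it has such sites, apply the induction hypothesis to the part strictly before the first one and to the part strictly after the last one. Either part may be empty. The remaining middle part has displacement at most $10R_{i-1}+2\le12R_{i-1}$, and so its drop is at least $-12R_{i-1}$. Therefore

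$$\begin{aligned}\operatorname{drop}(P')&\ge\theta_{i-1}\big(\operatorname{disp}(P')-12R_{i-1}\big)-2b_{i-1}-12R_{i-1}\\&\ge\theta_{i-1}\operatorname{disp}(P')-b_i .\end{aligned}$$

If $P'$ has no $(i-1)$-bad site, the last bound follows directly from the induction hypothesis.

For every piece but the last, this bound is at least $\theta_i\operatorname{disp}(P')$. Sum over the pieces and use the triangle inequality. $\square$

*Proof of Theorem 6.* Fix $z\in Z$ and let $o=(z,0)$. We have

$$\sum_i(3BR_{i+1})^{2N}e^{-N2^i}<\infty .$$

By Lemma 13 and the Borel–Cantelli lemma, almost surely there is $i_0\ge1$ such that, for every $i\ge i_0$, no $i$-bad site lies within $R_{i+1}$ of $o$.

Suppose that a path leads from height $0$ to $(z,h)$ with $h\ge R_{i_0}$. Extend it straight down to $o$, so that its total drop is zero. Let $t\ge h$ be the largest distance from $o$ along the extended path, and choose $i\ge i_0$ with $R_i\le t<R_{i+1}$. The path contains no $i$-bad site. Split it at a site at distance $t$ from $o$, and apply Lemma 14 to both parts. This gives

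$$0\ge\tfrac12R_i-52R_{i-1}>0,$$

a contradiction. Hence $\lambda(z)<\infty$ almost surely. Since $Z$ is countable, this holds for all $z$ simultaneously. $\square$
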